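# Roots of Unity in Weight-Tied Linear Transformers

Claude

*Autonomous unpublished manuscript*

### Label Noise and the Limits of Looping

## Zusammenfassung

Wir untersuchen den dünnbesetzten linearen Transformer mit geteilten Gewichten auf Gaußscher Regression mit Rauschen, bei fester Dimension und wachsender Kontextlänge $n$. Für Tiefe $L\ge3$ bestimmen wir das minimale Überschussrisiko asymptotisch exakt, sofern die Rauschvarianz von null weg beschränkt und $O(n)$ ist. Die optimalen Vorkonditionierer entstehen asymptotisch aus orthogonalen Matrizen, deren Eigenwerte $L$-te Einheitswurzeln sind.

## Abstract

Ott showed that the optimal preconditioner of a sparse **weight-tied linear transformer** can have a skew-symmetric part, and left open what happens under **label noise**. We answer this for Gaussian regression in fixed dimension $d\ge2$, as the context length $n$ grows.

Let the noise variance $\sigma^2$ be bounded away from zero and $O(n)$. We determine the minimal excess over the Bayes risk up to a factor $1+o(1)$, uniformly in the depth $L\ge3$. Optimal preconditioners are asymptotically of the form $I-\rho V$, where $\rho$ is an explicit scalar, $V$ is *orthogonal*, and $V^L=I$. An explicit integer programme selects the eigenvalues of $V$ among the *roots of unity*.

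For fixed $\sigma>0$, the best excess risk over all depths is $(1+o(1))\,2\lceil d/2\rceil\,\sigma^4n^{-3}\log^2n$. Five untied scalar layers do polynomially better. For two layers and fixed $\sigma$, the skew-symmetric part survives at its noiseless scale $n^{-1/2}$ exactly when $\sigma^2<1$.

# 1 Introduction

## 1.1 Background

A linear transformer with sparse weights runs preconditioned gradient descent on the examples in its context [Ahn+23]. When the weights are tied, a single matrix $A$ serves as the preconditioner in all $L$ steps.

Ott [Ott25] discovered that the best $A$ need not be symmetric. For noiseless regression with $d=L=2$, the global minimisers have a skew-symmetric part exactly when $n\ge15$. Experiments in that work point to minimisers of the form $aI+K$, with $K$ skew-symmetric, for other $d$ and $L$. Its Section 2.8 asks whether similar behaviour occurs with noise.

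## 1.2 Motivation

Let $H$ be the empirical covariance of the context. Without noise, training makes $(I-AH)^L$ small. The choice $A=I$ already gives loss $O(n^{-L})$ for fixed $d$ and $L$, so each additional loop gains a factor of $n$.

With noise, the Bayes predictor is ridge regression, and $(I-AH)^L$ should instead be close to a positive multiple $\eta I$ of the identity. Thus $I-A$ should be close to an $L$-th root of $\eta I$. There are many such matrix roots, and they respond differently to the fluctuations of $H$. We show that this response determines both the optimal weights and the limit on what depth can achieve.

## 1.3 Contributions

All results concern the sparse parametrisation and Gaussian data, with $d\ge2$ fixed and $n\to\infty$.

**A sharp lower bound.** Theorem 3.2.1 bounds the excess risk of every real matrix $A$ from below and gives a matching construction. It holds uniformly over $L\ge3$ when $\sigma^2$ is bounded away from zero and $O(n)$. For fixed $\sigma>0$ and fixed $L\ge3$, the noiseless exponent $L$ drops to $3-2/L$.

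**The structure of the optimum.** In the same regime, near-minimisers are built from orthogonal roots of the identity. When $\sigma^2/n$ is fixed, we locate the noise level at which rotations appear. If also $L\to\infty$, their angles are asymptotically integer multiples of $2\pi/L$.

**The two-layer transition.** For $L=2$ and fixed $\sigma$, the skew-symmetric part has size $\bigl(\sqrt{(1-\sigma^2)_+}+o(1)\bigr)n^{-1/2}$.

**Table 1.1** Summary of the results. The constants are defined in Sections 2.3 and 3.6.

| Regime | Near-minimisers, to leading order | Minimal excess risk |
|---|---|---|
| $L=2$, fixed $\sigma^2<1$ | $I-M/\sqrt n$, $M\ne0$ skew-symmetric | $\asymp n^{-2}$ |
| $L=2$, fixed $\sigma^2\ge1$ | $I-M/\sqrt n$, $M$ symmetric | $\asymp n^{-2}$ |
| Fixed $L\ge3$, fixed $\sigma>0$ | $I-\rho V$, $V^L=I$, $V$ not symmetric | $\sim L^2N(d,L)\,\sigma^{4-4/L}n^{-3+2/L}$ |
| Best $L$, fixed $\sigma>0$ | $I-\rho V$, $V^L=I$ | $\sim2\lceil d/2\rceil\sigma^4n^{-3}\log^2n$ |
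| $L\to\infty$, fixed $\sigma^2/n>0$ | $(\tau I+K)/L$, $K^\top=-K$, $e^K=I$ | $\asymp n^{-1}$ |

# 2 In-context regression with noisy labels

## 2.1 Model, data, and loss

**Definition 2.1.1** (Noisy regression data). Let $w_*,x^{(1)},\dots,x^{(n+1)}\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,I_n)$ be independent, with $n\ge d$. Set
$$X=[x^{(1)}\cdots x^{(n)}],\qquad y=X^\top w_*+\sigma\xi,\qquad H=\tfrac1nXX^\top,\qquad Z_0=\begin{bmatrix}X&x^{(n+1)}\\y^\top&0\end{bmatrix}.$$

**Definition 2.1.2** (Sparse weight-tied transformer). For $A\in\mathbb R^{d\times d}$, iterate
$$Z_{\ell+1}=Z_\ell-\frac1n\begin{bmatrix}0&0\\0&1\end{bmatrix}Z_\ell\begin{bmatrix}I_n&0\\0&0\end{bmatrix}Z_\ell^\top\begin{bmatrix}A^\top&0\\0&0\end{bmatrix}Z_\ell .$$
The prediction is $-[Z_L]_{d+1,n+1}$. The *in-context loss* $f_L(A)$ is its mean squared error against $w_*^\top x^{(n+1)}$.

*Remark* 2.1.3. This is the model of [Ott25] with $A$ transposed. Covariates $\mathcal N(0,\Sigma)$ and weights $\mathcal N(0,\Sigma^{-1})$ reduce to it by whitening, which replaces $A$ by $\Sigma^{1/2}A\Sigma^{1/2}$.

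## 2.2 Reduction to matrix approximation

**Lemma 2.2.1** (Excess risk). *Let $\lambda=\sigma^2/n$ and $R=\lambda(H+\lambda I)^{-1}$. The Bayes risk is $\mathbb E\operatorname{tr}R$, and*
$$\Delta_L(A):=f_L(A)-\mathbb E\operatorname{tr}R=\mathbb E\bigl\|\bigl((I-AH)^L-R\bigr)(I+\lambda H^{-1})^{1/2}\bigr\|_F^2. \tag{2.1}$$
*For untied weights, the same formula holds with the product of the factors $I-A_\ell H$.*

*Proof.* By induction, only the last row of $Z_\ell$ changes. It equals $(y^\top,0)-w_\ell^\top[X\ \ x^{(n+1)}]$, where
$$w_0=0,\qquad w_{\ell+1}=w_\ell+A\bigl(\tfrac1nXy-Hw_\ell\bigr).$$
Hence $f_L(A)=\mathbb E\|w_L-w_*\|^2$. With $\hat w=H^{-1}Xy/n$, we have $w_L=(I-(I-AH)^L)\hat w$.

The posterior of $w_*$ has mean $(I-R)\hat w$ and covariance $R$. Given $X$, the vector $\hat w$ is centred with covariance $I+\lambda H^{-1}$. Splitting $w_L-w_*$ at the posterior mean gives (2.1). □

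## 2.3 Problem statement

**Problem 2.3.1.** *Determine $\Delta_L^*=\inf_A\Delta_L(A)$. Describe the near-minimisers, that is, the sequences $A_n$ with $\Delta_L(A_n)\le(1+o(1))\Delta_L^*$.*

Global minimisers of $f_L$ are near-minimisers in this sense. For $\sigma>0$, define
$$\eta=\frac{\lambda}{1+\lambda},\quad \kappa=1-\eta,\quad \tau=\log\frac1\eta,\quad \rho=\eta^{1/L},\quad c=L(\rho^{-1}-1),$$
and put $\epsilon=n^{-1/2}$ and $\theta=c\epsilon$. Note that $c\ge\tau>\kappa$.

Write $H=I+\epsilon G_n$. Let $G$ be the Gaussian limit of $G_n$: a symmetric matrix with independent centred entries on and above the diagonal, of variance $2$ on it and $1$ above it. Unmarked matrix norms are operator norms.

**Definition 2.3.2** (Patterns). A *pattern* $m$ assigns a nonnegative integer $m_\zeta=m_{\bar\zeta}$ to each $L$-th root of unity $\zeta$, with $\sum_\zeta m_\zeta=d$. Set
$$w_\zeta=m_\zeta^2+m_\zeta\mathbf 1_{\zeta=\pm1},\qquad c_\zeta=L(\rho^{-1}\bar\zeta-1),$$
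$$\Gamma(m)=\sum_\zeta w_\zeta|c_\zeta-\kappa|^2+\kappa^2\Bigl(d(d+1)-\sum_\zeta w_\zeta\Bigr),\qquad \Gamma_*=\min_m\Gamma(m). \tag{2.2}$$

Patterns are exactly the eigenvalue multiplicities of real matrices $U$ with $U^L=I$. Every pattern is realised by an orthogonal matrix, and satisfies $d\le\sum w_\zeta\le d(d+1)$.

With $\beta=c(c-2\kappa)$ and $\gamma=L(L+\kappa)/\rho$, we have $|c_\zeta-\kappa|^2=(c-\kappa)^2+\gamma|1-\zeta|^2$. Therefore
$$\Gamma(m)=\kappa^2d(d+1)+\sum_\zeta w_\zeta\bigl(\beta+\gamma|1-\zeta|^2\bigr). \tag{2.3}$$

# 3 Emergence of roots of unity

## 3.1 Relation to existing work

The closest result is the noiseless theorem for $d=L=2$ in [Ott25, Theorem 2.5.7]. The correspondence with gradient descent is from [Ahn+23]. Gatmiry et al. [Gat+24] show that, for noiseless data and long contexts, the looped optimum is close to the inverse covariance.

Noise is treated for one layer in [MHM23]. At larger depth, Bordelon, Letey and Pehlevan [BLP25] analyse gradient flow from zero, which stays scalar on isotropic data. Chen et al. [Che+26] compare loops with and without memory against scalar step sizes. Xiao and Li [XL26] study mainly diagonal preconditioners with $d>n$. Early stopping with scalar steps is compared with ridge regression in [AKT19; RDR21]. To our knowledge, the optimum over all tied matrices under noise has not been identified for $L\ge2$.

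Our construction uses the fact that averaging over a cyclic group removes the part of a perturbation that does not commute with the group. This is the principle of dynamical decoupling [VKL99]. What we prove is that minimising the in-context loss selects this mechanism, and that no other matrix does better.

## 3.2 Main theorem

**Theorem 3.2.1** (Main theorem: optimal tied weights under noise). *Fix $d\ge2$ and $\lambda_0>0$. Let $n\to\infty$, with $L\ge2$ and $\sigma>0$ depending on $n$ and $\lambda\le\lambda_0$. Assume one of the following:*

- *(a) $L$ is constant and $n\lambda^{2/L}\to\infty$;*
- *(b) $L\ge3$ is arbitrary and $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$.*

*Then:*

*(i) The minimal excess risk is*
$$\Delta_L^*=(1+o(1))\,\frac{(1+\lambda)\eta^2}{n}\,\Gamma_*,\qquad \Gamma_*\asymp c^2 .$$

*(ii) Every sequence of near-minimisers satisfies*
$$A_n=I-\rho V_n+o\bigl(\rho(1-\rho)\bigr),$$
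*where $V_n$ is orthogonal, $V_n^L=I$, and the pattern $m_n$ of $V_n$ has $\Gamma(m_n)=(1+o(1))\Gamma_*$.*

*(iii) If $A$ is restricted to symmetric matrices, then (i) holds with the minimum in (2.2) restricted to patterns supported on $\{1,-1\}$.*

Case (b) allows any sequence of depths, so the conclusions are uniform in $L\ge3$. In the proofs, implied constants in case (b) do not depend on $L$.

We first record two consequences of the assumptions. Since $\tau$ is bounded below, so is $c$, and $\kappa/c\le(1-e^{-\tau})/\tau$ stays away from $1$. Comparing with the scalar pattern $m_1=d$ gives
$$d(c-\kappa)^2\le\Gamma_*\le d(d+1)(c-\kappa)^2,$$
so $\Gamma_*\asymp c^2$. The same bounds hold for the restricted minimum in (iii).

Next, with $\Lambda=\min\{L,1+\tau\}$,
$$\theta\Lambda^p\to0\quad\text{for every fixed }p\ge0. \tag{3.1}$$
This is immediate in case (a). In case (b), $c$ decreases with $L$, so $\theta\le3\eta^{-1/3}\epsilon=O(n^{-1/6})$, while $\tau=O(\log n)$.

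The proof has three parts. Section 3.3 compares exact roots of the identity, Section 3.4 gives the construction, and Section 3.5 reduces an arbitrary good preconditioner to an exact root.

## 3.3 Orthogonal roots are the least sensitive

Let $U$ be real with $U^L=I$, and let $\Pi_\zeta$ be its spectral projections. These need not be orthogonal. Define
$$C_U=L(\rho^{-1}U^{-1}-I),\qquad T_U(B)=\frac1L\sum_{j=1}^LU^jC_UBU^{-j}=\sum_\zeta c_\zeta\Pi_\zeta B\Pi_\zeta,$$
$$Q(U)=\mathbb E\|T_U(G)-\kappa G\|_F^2 .$$
The matrix $T_U(B)$ commutes with $U$, and $T_U(I)=C_U$.

**Lemma 3.3.1.** *Let $U$ have pattern $m$. If $U$ is orthogonal, then $Q(U)=\Gamma(m)$. In general, there is an orthogonal $V$ with $V^L=I$ and pattern $m$ such that*
$$Q(U)\ge\Gamma(m)+\frac{2}{d(d+1)}\|C_U-C_V\|_F^2. \tag{3.2}$$

*Proof.* Write $T=T_U$ and $C=C_U$.

**Step 1: Orthogonal roots.** Here the blocks $\Pi_\zeta G\Pi_{\zeta'}$ are mutually orthogonal. The map $G\mapsto T(G)-\kappa G$ multiplies them by $c_\zeta-\kappa$ if $\zeta=\zeta'$, and by $-\kappa$ otherwise. Since $\Pi_\zeta^\top=\Pi_{\bar\zeta}$, Fact A.1 gives
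$$\mathbb E\|\Pi_\zeta G\Pi_\zeta\|_F^2=m_\zeta^2+\operatorname{tr}(\Pi_\zeta\Pi_{\bar\zeta})=w_\zeta .$$
Together with $\mathbb E\|G\|_F^2=d(d+1)$, this gives $Q(U)=\Gamma(m)$.

**Step 2: A trace inequality.** Choose an orthonormal basis in which $U$ is block upper triangular, with one diagonal block $U_a$ for each class $\{\zeta_a,\bar\zeta_a\}$ of eigenvalues. If $1$ is an eigenvalue, place its block first. Every matrix commuting with $U$ is then block upper triangular.

Let $B$ be real and symmetric, and put $Z=T(B)$. Since $Z$ commutes with $U$, we have $\operatorname{tr}(ZU^jBU^{-j})=\operatorname{tr}(ZB)$. Averaging over $j$ gives
$$\operatorname{tr}(ZB)=\operatorname{tr}(C^{-1}Z^2)=\sum_a\operatorname{tr}(C_{aa}^{-1}Z_{aa}^2).$$
The commuting matrices $C_{aa}$ and $Z_{aa}$ can be triangularised simultaneously. By Schur's inequality, the $a$-th term is at most $\|Z_{aa}\|_F^2/|c_{\zeta_a}|$. Therefore
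$$\|T(B)-\kappa B\|_F^2\ge\kappa^2\|B\|_F^2+\sum_a\Bigl(1-\frac{2\kappa}{|c_{\zeta_a}|}\Bigr)\|Z_{aa}\|_F^2. \tag{3.3}$$
For $\zeta\ne1$, we have $|c_\zeta|\ge L|1-\zeta|\ge4$, so the coefficient in (3.3) is positive. For $\zeta=1$, it is at least $-1$ because $c>\kappa$.

**Step 3: Separating the classes.** Split $G=G'+G''$ into its block diagonal and off-diagonal parts. They are independent and centred, so their contributions to $Q(U)$ add. Let the subscript $\mathrm{up}$ denote the strictly upper block part.

The diagonal blocks of $T(G')$ are $T_{U_a}(G_{aa})$. Hence
$$\mathbb E\|T(G')-\kappa G'\|_F^2=\sum_aQ(U_a)+\mathcal E,\qquad \mathcal E:=\mathbb E\|T(G')_{\rm up}\|_F^2 .$$
The component $(\operatorname{tr}G/d)I$ of $G'$ is independent of the remainder, and $\operatorname{tr}G/d$ has variance $2/d$. Thus $\mathcal E\ge\frac2d\|C_{\rm up}\|_F^2$.

Apply (3.3) to $G''$. A negative term can arise only if $1$ is an eigenvalue. In that case, partition into the first block and the rest, and write $\Pi_1=\begin{bmatrix}I&S\\0&0\end{bmatrix}$. Then
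$$T(G'')_{11}=cSG_{21},\qquad T(G_{11}\oplus0)=c\begin{bmatrix}G_{11}&G_{11}S\\0&0\end{bmatrix}.$$
The first identity gives $\mathbb E\|T(G'')_{11}\|_F^2=c^2m_1\|S\|_F^2$. The second, with the independence of the diagonal blocks of $G$, gives $\mathcal E\ge c^2(m_1+1)\|S\|_F^2$. So the negative term has expectation at least $-\frac d{d+1}\mathcal E$. In all cases,
$$Q(U)\ge\sum_aQ(U_a)+\kappa^2\,\mathbb E\|G''\|_F^2+\frac2{d(d+1)}\|C_{\rm up}\|_F^2. \tag{3.4}$$

**Step 4: A single class.** A real class has $U_a=\pm I$ and is covered by Step 1. A nonreal class has $U_a=\cos\phi\,I+\sin\phi\,J$ on $\mathbb R^{2k}$, with $J^2=-I$. Put $\zeta=e^{i\phi}$.

If $J^\top Je=t^2e$ with $t>0$, then $J^\top e=-Je/t^2$. The plane spanned by $e$ and $Je$ is therefore invariant under both $J$ and $J^\top$, and $e\perp Je$. By induction, $J$ is an orthogonal direct sum of $k$ blocks
$$J_p=\begin{bmatrix}0&-1/t_p\\t_p&0\end{bmatrix}.$$
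Define the orthogonal matrix $V_a$ by replacing every $t_p$ with $1$. We now bound $Q(U_a)$ one $2\times2$ block at a time.

For $p\ne q$, the block $G_{pq}$ has independent standard entries. The map $T_{U_a}-\kappa$ acts on this block with eigenvalues $c_\zeta-\kappa,\ \bar c_\zeta-\kappa,\ -\kappa,\ -\kappa$. By Schur's inequality, the block contributes at least $2|c_\zeta-\kappa|^2+2\kappa^2$.

For $p=q$, split $G_{pp}$ into its independent scalar and traceless parts. By (3.3) in dimension two, the traceless part contributes at least $4\kappa^2$. Write the corresponding block of $C_{U_a}$ as $uI+vJ_p$. The scalar part has variance $1$, so it contributes
$$\|(u-\kappa)I+vJ_p\|_F^2=2|c_\zeta-\kappa|^2+v^2(t_p-1/t_p)^2 .$$
Since $(t-1/t)^2\ge(t-1)^2+(1/t-1)^2$, summing over the blocks gives
$$Q(U_a)\ge2k^2|c_\zeta-\kappa|^2+(2k^2+2k)\kappa^2+\|C_{U_a}-C_{V_a}\|_F^2=Q(V_a)+\|C_{U_a}-C_{V_a}\|_F^2 .$$

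Finally, let $V=\bigoplus_aV_a$, with $V_a=U_a$ for real classes. Then
$$\sum_aQ(V_a)+\kappa^2\mathbb E\|G''\|_F^2=Q(V)=\Gamma(m),$$
and (3.4) yields (3.2). □

## 3.4 The construction

Put $F(H)=(I-AH)^L/\eta$. For invertible $U$ and any $B$,
$$\bigl(U(I-B/L)\bigr)^L=\prod_{j=1}^L\Bigl(I-\tfrac1LU^jBU^{-j}\Bigr)\cdot U^L, \tag{3.5}$$
with the factors ordered from left to right. If $\|U^jBU^{-j}\|\le x$ for $1\le j\le L$, then the product over $j$ differs from $I-\frac1L\sum_jU^jBU^{-j}$ by at most $x^2e^x$.

**Proposition 3.4.1.** *Work under the assumptions of Theorem 3.2.1. Let $V$ be orthogonal with $V^L=I$, and let its pattern satisfy $\Gamma(m)=O(c^2)$. Then*
$$\Delta_L(I-\rho V)=(1+o(1))(1+\lambda)\eta^2\epsilon^2\,\Gamma(m).$$

*Proof.* The matrix $C_V$ is normal, so (2.2) gives $\|C_V\|=O(c)$. For $A=I-\rho V$, we have
$$I-AH=\rho V(I-\epsilon C_VG_n/L).$$
Apply (3.5) with $x=O(\theta\|G_n\|)$. By the exponential moment bound in Fact A.2,
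$$F(H)=I-\epsilon T_V(G_n)+O(\theta^2)\quad\text{in }L^4 .$$
Combining this with the expansions (A.1) gives, in $L^2$,
$$(F(H)-R/\eta)(I+\lambda H^{-1})^{1/2}=-\epsilon\sqrt{1+\lambda}\,\bigl(T_V(G_n)-\kappa G_n\bigr)+O(\theta^2).$$
The matrices $G_n$ and $G$ have the same covariance. The claim follows from (2.1), Lemma 3.3.1 and $\Gamma(m)\asymp c^2$. □

## 3.5 The lower bound

A competitor may be large or far from normal, and its depth is unrestricted, so a Taylor expansion is not available at the outset. We first use the random overall scale of $H$ to rule out large weights.

**Proposition 3.5.1.** *Work under the assumptions of Theorem 3.2.1, and suppose $\Delta_L(A)=O(\eta^2\theta^2)$. Then there is a real $U$ with $U^L=I$ such that*
$$\Delta_L(A)\ge(1-o(1))(1+\lambda)\eta^2\epsilon^2Q(U),\qquad \rho(I-A)^{-1}=U^{-1}+O(\theta/L).$$
*If $A$ is symmetric, then the eigenvalues of $U$ are real.*

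*Proof.* By (2.1), (A.1) and $\epsilon=O(\theta)$, we have $\mathbb E\|F(H)-I\|^2=O(\theta^2)$.

**Step 1: A good ray.** Write $H=s\hat H$ with $s=\operatorname{tr}H/d$. By Fact A.2, $s$ is independent of $\hat H$ and has density at least a constant times $1/\epsilon$ on $[1,1+\epsilon]$. Also, $\hat H=I+O(\epsilon)$ with probability at least $1/2$. We can therefore fix a deterministic $\hat H=I+O(\epsilon)$ with
$$\frac1\epsilon\int_1^{1+\epsilon}\|F(s\hat H)-I\|^2\,ds=O(\theta^2).$$
By Markov's inequality, $F(s\hat H)=I+O(\theta)$ uniformly on a set $\mathcal S\subset[1,1+\epsilon]$ of measure at least $0.9\epsilon$.

For each $h\in(0,\epsilon/2]$, the sets $\mathcal S$ and $\mathcal S-h$ lie in a common interval of length $1.5\epsilon$, so they meet. Choose $s$ with $s,s+h\in\mathcal S$, and put
$$N=I-sA\hat H,\qquad Y=hLN^{-1}A\hat H .$$
The matrix $N$ is invertible because $N^L=\eta(I+O(\theta))$. Since $N$ and $Y$ commute,
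$$(I-Y/L)^L=F(s\hat H)^{-1}F((s+h)\hat H)=I+O(\theta). \tag{3.6}$$

**Step 2: Bounding the weights.** Let $r$ be the spectral radius of $LA\hat H/\rho$. All eigenvalues of $N$ have modulus $(1+o(1))\rho$, so $Y$ has spectral radius $(1+o(1))hr$.

Suppose $r>1/\epsilon$, and take $h=1/(2r)$. Then $Y$ has an eigenvalue $u$ with $|u|=1/2+o(1)$, and
$$|(1-u/L)^L-1|\ge2|u|-(e^{|u|}-1)>1/4 .$$
This contradicts (3.6) for large $n$. Hence $r\le1/\epsilon$.

Now fix $h=\epsilon/2$ and a corresponding $s$. The spectrum of $Y$ lies in the disc $|u|<0.6$. Let $g(z)=L(1-(1+z)^{1/L})$ for $|z|<1$. On that disc,
$$|(1-u/L)^L-1|\le e^{0.6}-1<1,\qquad g\bigl((1-u/L)^L-1\bigr)=u .$$
So $Y=g\bigl((I-Y/L)^L-I\bigr)$. We have $g(0)=0$, and the Taylor coefficients of $g$ have modulus at most $1$. Thus (3.6) gives $\|Y\|=O(\theta)$, and consequently
$$C_0:=LN^{-1}A=Y\hat H^{-1}/h=O(c).$$

**Step 3: Passing to an exact root.** Set $H_0=s\hat H=I+O(\epsilon)$ and $U_0=N/\rho$, so that $U_0^L=I+O(\theta)$. Let $D$ be the principal $L$-th root of $U_0^L$. It is real, commutes with $U_0$, and equals $I+O(\theta/L)$.

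Define $U=U_0D^{-1}$. Then $U^L=I$, and
$$U_0^j=U^j(I+O(\theta))\quad\text{for }|j|\le L.$$
If $A$ is symmetric, then $AH_0$ has real spectrum, and so do $U_0$ and $U$.

Since $LN^{-1}=LI+C_0H_0$, we have $C_U+LI=(LI+C_0H_0)D$. It follows that
$$C_U=C_0+O(c\theta)=O(c).$$

We also need to control the powers of $U$. In a unitary Schur form of $U^{-1}=\rho(I+C_U/L)$, the diagonal is unimodular. The strictly upper part has norm $O(\rho c/L)=O(\Lambda/L)$, because $\rho c=L(1-\rho)\le\Lambda$. A product containing $d$ strictly upper triangular factors vanishes. Hence, for $0\le j\le L$,
$$\|U^{-j}\|\le\sum_{k<d}\binom jk\,O(\Lambda/L)^k=O(\Lambda^{d}).$$
By periodicity, this bound holds for all integers $j$.

**Step 4: Linearisation.** For every $H$,
$$I-AH=\rho U_0\bigl(I-C_0(H-H_0)/L\bigr). \tag{3.7}$$
Take $H=I$ and use $\|U^{-1}\|=O(\rho+\rho c/L)=O(1)$. This gives the stated formula for $\rho(I-A)^{-1}$.

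By (3.1), we can choose $M_n\to\infty$ with $M_n^2\theta\Lambda^{4d}\to0$. Let $\mathcal B=\{\|G_n\|\le M_n\}$. On $\mathcal B$, apply (3.5) to (3.7) with $x=O(M_n\theta\Lambda^{2d})$. Then replace $U_0,C_0$ by $U,C_U$ using Step 3. We obtain
$$F(H)=U_0^L-T_U(H-H_0)+O(M_n^2\theta^2\Lambda^{4d}).$$
On the same event, $R/\eta=I-\kappa\epsilon G_n+O(M_n^2\epsilon^2)$. Thus, uniformly on $\mathcal B$,
$$F(H)-R/\eta=\Psi+o(\theta),\qquad \Psi=B_0-\epsilon\bigl(T_U(G_n)-\kappa G_n\bigr),$$
where $B_0$ is deterministic.

Since $G_n$ is centred and has the covariance of $G$,
$$\mathbb E\|\Psi\|_F^2=\|B_0\|_F^2+\epsilon^2Q(U).$$
Moreover, $\Psi$ is affine in $G_n$, whose covariance is fixed and nondegenerate and whose fourth moments are bounded. Hence $\mathbb E\|\Psi\|_F^4=O\bigl((\mathbb E\|\Psi\|_F^2)^2\bigr)$. As $\mathbb P(\mathcal B)\to1$, Cauchy–Schwarz gives
$$\mathbb E\bigl[\mathbf 1_{\mathcal B}\|\Psi\|_F^2\bigr]\ge(1-o(1))\,\epsilon^2Q(U).$$
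By Lemma 3.3.1, $\epsilon^2Q(U)\ge\epsilon^2\Gamma_*\asymp\theta^2$, so the error $o(\theta)$ is negligible. Finally, $I+\lambda H^{-1}\succeq(1-o(1))(1+\lambda)I$ on $\mathcal B$. Restricting (2.1) to $\mathcal B$ completes the proof. □

*Proof of Theorem 3.2.1.* Proposition 3.4.1 gives the upper bound in (i). In particular, any sequence that does at least as well as this construction has $\Delta_L(A)=O(\eta^2\theta^2)$. Proposition 3.5.1 and Lemma 3.3.1 then give the matching lower bound.

The same argument proves (iii). Symmetric $A$ gives a real pattern, and every real pattern is realised by a symmetric orthogonal $V$.

For near-minimisers, these bounds force $Q(U)\le(1+o(1))\Gamma_*$. By (3.2), $\Gamma(m)=(1+o(1))\Gamma_*$ and $\|C_U-C_V\|=o(c)$. Hence
$$U^{-1}-V^{-1}=\frac\rho L(C_U-C_V)=o(1-\rho).$$
Also $\theta/L=o(1-\rho)$, because $L(1-\rho)\ge\kappa\ge1/(1+\lambda_0)$. Therefore $\rho(I-A_n)^{-1}=V^{-1}+o(1-\rho)$, and inverting gives (ii). □

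## 3.6 Consequences

### Fixed noise variance

Define $N(d,L)=\min_m\sum_\zeta w_\zeta$.

**Corollary 3.6.1** (Fixed depth). *Fix $d\ge2$, $L\ge3$ and $\sigma>0$. Then*
$$\Delta_L^*=(1+o(1))\,L^2N(d,L)\,\sigma^{4-4/L}\,n^{-3+2/L}.$$
*The skew-symmetric part of every sequence of near-minimisers has norm $\asymp n^{-1/L}$.*

*Proof.* Here $\lambda\to0$, so $\Gamma(m)=(1+o(1))L^2\lambda^{-2/L}\sum w_\zeta$. There are finitely many patterns, so $m_n$ eventually minimises $\sum w_\zeta$.

Such a pattern cannot be real. Replacing two eigenvalues of a real pattern by a nonreal conjugate pair removes at least $4$ from the sum and adds $2$. The last claim now follows from Theorem 3.2.1(ii). □

*Remark* 3.6.2. For $d=4$ and $L=5$, the optimal pattern uses each primitive fifth root of unity once, and $N(4,5)=4$. The constant for symmetric matrices is $20$. The symmetric part of the optimum has two distinct eigenvalues, so the form $aI+K$ observed in [Ott25] does not persist under noise.

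**Corollary 3.6.3** (No depth beats $n^{-3}\log^2n$). *Fix $d\ge2$ and $\sigma>0$. Then*
$$\inf_{L\ge1}\Delta_L^*=(1+o(1))\;2\lceil d/2\rceil\,\frac{\sigma^4\log^2n}{n^3}.$$

*Proof.* Every pattern has $\sum w_\zeta\ge d+m_1+m_{-1}\ge2\lceil d/2\rceil$. By (2.2), $\Gamma_*\ge2\lceil d/2\rceil(\tau-1)^2$ for large $n$, and $\tau\sim\log n$. Uniformity in Theorem 3.2.1 gives the lower bound for $L\ge3$.

For $L=2$, Theorem 3.7.1 below gives order $n^{-2}$. For $L=1$, we have $\mathbb E\|I-AH\|_F^2\ge d(d+1)/(n+d+1)$ by [Ott25, Theorem 2.5.8], while $R=O(1/n)$ in $L^2$. So both depths do worse.

For the upper bound, take $L=n$. Use each root $e^{\pm2\pi ik/L}$ with $1\le k\le d/2$ once, and add the root $1$ if $d$ is odd. Then $\sum w_\zeta=2\lceil d/2\rceil$, and $|c_\zeta-\kappa|=\tau+O(1)$ for every root used. □

### Noise variance proportional to the context length

**Corollary 3.6.4** (Phase transition). *Fix $d\ge2$ and $\lambda>0$, and let $A_n$ be near-minimisers.*

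*(i) Fix $L\ge3$ and put $\delta=4\gamma\sin^2(\pi/L)$. If $2(d-1)\beta<\delta$, then $A_n\to(1-\rho)I$. If $2(d-1)\beta>\delta$, then*
$$\liminf\bigl\|\tfrac12(A_n-A_n^\top)\bigr\|\ge\rho\sin(\pi/L).$$

*(ii) If $L\to\infty$, then $LA_n=\tau I+K_n+o(1)$, where $K_n$ is bounded and skew-symmetric with eigenvalues in $2\pi i\mathbb Z$. Eventually, $K_n=0$ if $(d-1)\tau(\tau-2\kappa)<2\pi^2$, and $K_n\ne0$ if the reverse strict inequality holds.*

*Proof.* (i) The pattern $m_n$ is eventually optimal. Consider a pattern with $k=d-m_1\ge1$, and put $W=\sum_{\zeta\ne1}w_\zeta\ge\max\{k,2\}$. Then
$$0\le d(d+1)-\sum_\zeta w_\zeta=k(2d+1-k)-W\le2(d-1)W .$$
By (2.3), its cost exceeds that of the scalar pattern by at least $W(\delta-2(d-1)\beta_+)$. This proves the first case.

In the second case, $\beta>0$. Given a real pattern, replace two eigenvalues by $e^{\pm2\pi i/L}$, taking as many as possible from $-1$. If $m_{-1}=0$, the cost changes by $2\delta-4(d-1)\beta<0$. Otherwise, both $\sum w_\zeta$ and $\sum w_\zeta|1-\zeta|^2$ decrease. So every optimal pattern contains a nonreal root, whose imaginary part has modulus at least $\sin(\pi/L)$.

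(ii) Write $\zeta=e^{2\pi ik/L}$ with $|k|\le L/2$. Then $\gamma|1-\zeta|^2\ge16k^2$, so only bounded $k$ occur in $m_n$. Hence $V_n=e^{-K_n/L}$ with $K_n$ as stated, and Theorem 3.2.1(ii) gives the expansion.

For bounded $k$, we have $\gamma|1-\zeta|^2\to4\pi^2k^2$. Also $\beta\to\tau(\tau-2\kappa)$. The comparison in (i) therefore applies to the limiting programme, with $\delta=4\pi^2$. □

## 3.7 Analytic case: $L=2$

For two layers and fixed $\sigma$, the parameter $\theta$ does not tend to zero, so the quadratic term in $G_n$ matters. This is the regime that contains the setting of [Ott25].

**Theorem 3.7.1** (Three phases). *Fix $d\ge2$ and $\sigma\ge0$. Then $\Delta_2^*\asymp n^{-2}$. For near-minimisers, the sequence $\sqrt n(I-A_n)$ is bounded, and each limit point $M$ has the following form.*

- *If $\sigma^2<1$, then $M$ is skew-symmetric, with $2\lfloor d/2\rfloor$ singular values equal to $\sqrt{1-\sigma^2}$.*
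- *If $1\le\sigma^2\le2d+3$, then $M=0$.*
- *If $\sigma^2>2d+3$, then $M$ is symmetric and is not a multiple of $I$.*

*Proof.* Write $A=I-\epsilon M$. Then $n(I-AH)^2=(M-AG_n)^2$, and $nR\to\sigma^2I$ in every $L^p$. Along any sequence with $M_n\to M$, we therefore have
$$n^2\Delta_2(A_n)\to q(M):=\mathbb E\|(M-G)^2-\sigma^2I\|_F^2 .$$

Suppose $n^2\Delta_2(A_n)$ is bounded. The moments of $G_n$ converge to those of $G$, which has full support among symmetric matrices. So the quadratic polynomials $B\mapsto(M_n-A_nB)^2$, for symmetric $B$, have bounded coefficients. The constant term is $M_n^2$, and the linear term at $B=I$ is $-2(M_n-\epsilon M_n^2)$. Hence $M_n$ is bounded. It follows that $n^2\Delta_2^*\to\min q$, and that limit points of near-minimisers minimise $q$.

The three terms in
$$(M-G)^2-\sigma^2I=\bigl[M^2+(d+1-\sigma^2)I\bigr]-\bigl[MG+GM\bigr]+\bigl[G^2-(d+1)I\bigr]$$
are orthogonal in $L^2$. The last is nonzero and does not depend on $M$, so $\min q>0$. By Fact A.1,
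$$q(M)-q(0)=\|M^2\|_F^2+2(d+1)\|M\|_F^2+2(d+2-\sigma^2)\operatorname{tr}M^2+2(\operatorname{tr}M)^2 .$$
Let $\mu_j$ be the eigenvalues of $M$. Schur's inequality gives
$$q(M)-q(0)\ge\sum_j\varphi(\mu_j)+2\Bigl(\sum_j\mu_j\Bigr)^2,$$
with equality exactly when $M$ is normal, where
$$\varphi(u+iv)=(u^2+v^2)^2+2(2d+3-\sigma^2)u^2+2(\sigma^2-1)v^2 .$$
Every spectrum of a real matrix is realised by a real normal matrix, so the minimisers are normal.

If $\sigma^2<1$, then $\varphi$ attains its negative minimum only at $\pm i\sqrt{1-\sigma^2}$. On the real line, it is minimised only at $0$. Since there are at most $2\lfloor d/2\rfloor$ nonreal eigenvalues, the first case follows.

If $1\le\sigma^2\le2d+3$, then $\varphi>0$ away from $0$, which gives the second case.

If $\sigma^2>2d+3$, then replacing a pair $u\pm iv$ with $v\ne0$ by $u,u$ lowers the cost. Thus $M$ is symmetric. A nonzero scalar matrix is improved by changing the sign of one eigenvalue. The zero matrix is improved by $\operatorname{diag}(t,-t,0,\dots,0)$ for small $t$. □

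## 3.8 Comparison with untied weights

The limit in Corollary 3.6.3 is caused by weight tying.

**Proposition 3.8.1.** *Fix $d$, and let $\sigma\ge\sigma_0>0$ and $\lambda\le\lambda_0$. Five untied scalar layers achieve excess risk $O(\eta^{6/5}n^{-2})$. For $d\ge2$, this is $O(n^{-1/5})\cdot\inf_{L\ge3}\Delta_L^*$.*

*Proof.* Choose $b>1$ with $(b-1)^4(1+\kappa+4b)=1/\eta$. Then $b\le1+\eta^{-1/5}$, so $b\epsilon\to0$. The polynomial
$$p(x)=\eta\,\bigl(1+b(x-1)\bigr)^4\bigl(1-(\kappa+4b)(x-1)\bigr)$$
has five real roots and satisfies $p(0)=1$. It is therefore a product of five factors $1-a_\ell x$ with real $a_\ell$.

Since $p(1)=\eta$ and $p'(1)=-\eta\kappa$, (A.1) gives $p(H)-R=O(\eta b^2\epsilon^2)$ in $L^4$. Lemma 2.2.1 gives the stated risk. The comparison follows because $\Delta_L^*$ is at least a constant times $\eta^2/n$, and $\eta^{-1}=O(n)$. □

## 3.9 Limitations and outlook

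Our results are asymptotic in $n$ at fixed $d$, and we give no explicit context length at which they take effect. They describe minimisers to leading order. In particular, they do not assert exact symmetry at finite $n$ in the scalar phases.

The excess risk is of smaller order than the Bayes risk. It is nevertheless the only part of the loss that depends on $A$, so it determines the optimal weights.

We do not treat non-sparse weights or dimensions proportional to $n$. We also leave open whether training finds these optima. Gradient flow from zero on isotropic data stays scalar [BLP25], so it would need a different initialisation or some other source of asymmetry.

# 4 Conclusion

For sparse weight-tied transformers on Gaussian regression with fixed dimension and long contexts, label noise changes both the optimal weights and the value of depth. At fixed positive noise variance, the two-layer skew-symmetric part of [Ott25] survives at its original scale only for $\sigma^2<1$. At every fixed depth $L\ge3$, a skew-symmetric part is present for every such noise variance. It comes from an orthogonal matrix whose $L$-th power is the identity. This construction is asymptotically optimal, and no number of loops brings the excess risk below order $n^{-3}\log^2n$.

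# A Appendix: Wishart and matrix facts

**Fact A.1.** *For every complex matrix $B$, we have $\mathbb E[GBG]=\operatorname{tr}(B)I+B^\top$. Schur's inequality states that $\sum_j|\mu_j(B)|^2\le\|B\|_F^2$, with equality exactly when $B$ is normal.*

*Proof.* The first identity follows from $\mathbb E[G_{ij}G_{kl}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. The second statement follows from unitary triangularisation; see [HJ13]. □

**Fact A.2.** *Fix $d$ and let $n\to\infty$.*

1. *The matrix $G_n$ is centred and has the covariance of $G$. Its moments converge to those of $G$, and $\mathbb Ee^{t\|G_n\|}=O(1)$ for some $t>0$.*
2. *The variable $s=\operatorname{tr}H/d$ is independent of $H/s$. Its density on $[1,1+\epsilon]$ is at least a positive constant times $1/\epsilon$.*
3. *Uniformly in $0<\lambda\le\lambda_0$, and in every $L^p$ with $p<\infty$,*
$$R/\eta=I-\kappa\epsilon G_n+O(\epsilon^2),\qquad (I+\lambda H^{-1})^{1/2}=\sqrt{1+\lambda}\,I+O(\epsilon). \tag{A.1}$$

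*Proof.* The entries of $G_n$ are normalised sums of independent subexponential variables, which gives the first item.

The norm and direction of the Gaussian matrix $X$ are independent, and $nds\sim\chi^2_{nd}$. Stirling's formula gives the second item.

Each diagonal entry of $H^{-1}$ has law $n/\chi^2_{n-d+1}$ [Mui05, Theorem 3.2.12]. Hence every fixed moment of $\|H^{-1}\|$ is bounded for large $n$. Now expand
$$R/\eta=(I+\kappa\epsilon G_n)^{-1}=(1+\lambda)(H+\lambda I)^{-1},\qquad H^{-1}=I-\epsilon G_nH^{-1},$$
to obtain (A.1). □
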